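\documentclass[10pt, journal]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\D}{\widetilde{\Delta}}

\allowdisplaybreaks

\title{A Short Regret Analysis of Online Learning for Incentive-Based Demand Response}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper, we revisit the online Demand Response (DR) mechanism of Muthirayan and Khargonekar, which sets the baselines of strategic consumers by least squares. They showed that it has regret $\Oh((\log T)^2)$ over $T$ days and is individually rational. We give a short proof of both guarantees from one estimate: once the upfront payment is counted as part of the baseline, each of the first $t$ distortions of consumption enters the next baseline with weight $\Oh(1/t)$. The proof covers every fixed nonzero size of the price perturbation and gives each consumer's limiting daily gain. It also shows that the rate $(\log T)^2$ is exact for this mechanism when the perturbation is positive.
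\end{abstract}

\section{Introduction}

An incentive-based Demand Response (DR) program pays a consumer for using less electricity than a baseline, which stands in for what the consumer would have used without the program. When the baseline is computed from past consumption, a consumer who looks ahead can profit by distorting that consumption \cite{vuelvas}. An operator who learns baselines during the program must therefore work with data that react to its own learning rule.

Muthirayan and Khargonekar \cite{mk} posed this as an online learning problem. Their mechanism combines a least-squares baseline, a decaying price perturbation and an upfront payment. Their main theorem states that its regret is $\Oh((\log T)^2)$ and that participation is individually rational. The proof expands products of price sums three times: to bound the consumer's distortion, to bound the baseline bias from above for the regret, and to bound it from below for individual rationality. It also derives an exact decomposition of the regret and computes the expected utilities with and without participation.

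{\bf Contribution}: We prove the theorem without these computations. First, we cancel the upfront payment against each least-squares weight separately, before the consumer's behavior enters. A one-line identity shows that what remains is $\Oh(1/t)$ in absolute value, and this replaces all three expansions. Second, we measure consumption from the consumer's realized baseline. The curtailment is then deterministic, and the operator's regret and the consumer's gain contain the same overpayment term. One bound on that term gives both guarantees.

\subsection{Related Works}

The closest work is \cite{mk}, which contains the only earlier proof of the theorem that we know. We take from it the model, the mechanism, the first-order argument for the consumer's response, and the idea that the upfront payment offsets the persistent part of the baseline bias. We assume none of its lemmas. Other related work falls into three groups.

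\emph{Online pricing methods} learn how consumers respond to the DR price. Khezeli and Bitar \cite{kb} combine least squares with price perturbations for predetermined baselines, and Li, Wang and Zhang \cite{lwz} obtain logarithmic regret by regression. The sum of squared price deviations used below is the usual measure of exploration in this literature \cite{kz,kb}. The centered form of the least-squares line is textbook material \cite{sl}.

\emph{Baseline reporting methods} ask consumers for their baselines and design payments that discourage misreporting \cite{mkpv,srd}.

\emph{Learning under manipulation} is studied by G\"u\c{c}l\"u, Bose and Ba\c{s}ar \cite{gbb}, who find the minimax regret in a different quadratic incentive game, where the follower has a manipulation budget.

{\bf Notation}: We write $f=\Oh(g)$ if $|f|\le Kg$, so all such bounds are two-sided. The constant $K$ may depend on the model parameters, the perturbation size and the initial baselines, but not on $T$ or on any day index.

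\section{Demand Response Formulation}

We restate the model of \cite{mk}.

\subsection{DR Setting}

A System Operator (SO) serves $N$ consumers on days $t=1,\dots,T$. Before day $t$, it sets a price $p_t$ and baselines $\hat b^i_t$ by a rule announced in advance. Consumer $i$ then consumes $q^i_t\in\mathbb{R}$ and receives $p_t(\hat b^i_t-q^i_t)$. The consumer also receives a single upfront payment $P^i_o$.

\subsection{Consumer Model}

With retail price $p_0$, the net utility of consumer $i$ on day $t$ is
\begin{equation*}
U^i_t=(a^i+\epsilon^i_t-p_0)q^i_t-\frac{d^i}{2}(q^i_t)^2+p_t(\hat b^i_t-q^i_t).
\end{equation*}
Here $d^i>0$, and the private shock $\epsilon^i_t$ has mean zero and finite variance. Without DR, the optimal consumption and its mean are
\begin{equation*}
b^i_t=\frac{a^i+\epsilon^i_t-p_0}{d^i},\qquad \tilde b^i=\E[b^i_t],
\end{equation*}
and the resulting utility is $U^{*i}_t=d^i(b^i_t)^2/2$. Completing the square gives
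\begin{equation}
U^i_t=U^{*i}_t-\frac{d^i}{2}(b^i_t-q^i_t)^2+p_t(\hat b^i_t-q^i_t).
\label{eq:utility}
\end{equation}

{\it Consumer's Optimal Decision}: The consumer looks $m\ge1$ days ahead. On day $t$, having observed $\epsilon^i_t$, it maximizes the conditional expectation of $\sum_{s=t}^{t+m}U^i_s$ over $q^i_t,\dots,q^i_{t+m}$ and consumes $q^i_t$. As in \cite{mk}, the look-ahead is not truncated at day $T$.

\subsection{System Operator's Objective}

The SO buys power at unit cost $c>0$, so consumer $i$ costs it
\begin{equation*}
C^i_t=cq^i_t+p_t(\hat b^i_t-q^i_t)
\end{equation*}
on day $t$. With the baseline fixed at $\tilde b^i$ and the price at $p$, the consumer would choose $b^i_t-p/d^i$. The expected cost is then smallest at $p^*=c/2$, where it equals
\begin{equation*}
\widetilde C^{*i}=c\tilde b^i-(c-p^*)\,p^*/d^i.
\end{equation*}
The SO's regret and the gain of consumer $i$ from participating are
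\begin{align*}
R_T&=\sum_{i=1}^N R^i_T,\qquad R^i_T=P^i_o+\sum_{t=1}^T\big(\E[C^i_t]-\widetilde C^{*i}\big),\\
G^i_T&=P^i_o+\sum_{t=1}^T\E[U^i_t-U^{*i}_t].
\end{align*}
The mechanism is {\it individually rational} if $\lim_{T\to\infty}G^i_T/T\ge0$ for every $i$.

\section{Online Learning DR Mechanism}

In this section, we state the mechanism and its guarantee. Fix a constant $\delta p\ne0$. The prices are
\begin{equation}
p_t=p^*+x_t,\qquad x_t=\delta p\,e^{-t}\qquad(t\ge1).
\label{eq:price}
\end{equation}

\begin{algorithm}[h]
\caption{Online Learning DR Mechanism (OL-DRM) \cite{mk}}
\label{alg:oldrm}
\begin{enumerate}
\item Announce the rules, pay $P^i_o$ to each consumer $i$, and choose arbitrary constants $\hat b^i_1,\hat b^i_2$.
\item On day $t$, offer the price $p_t$ and the baselines $\hat b^i_t$, and observe the consumptions $q^i_t$.
\item After day $t\ge2$, fit a line to the points $(p_k,q^i_k)$, $1\le k\le t$, by least squares. Let $\hat b^i_{t+1}$ be its value at price zero.
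\end{enumerate}
\end{algorithm}

Let $\bar p_t$ and $\bar x_t$ be the averages of $p_k$ and $x_k$ over $1\le k\le t$. For $t\ge2$ and $1\le k\le t$, put
\begin{equation}
V_t=\sum_{s=1}^t(p_s-\bar p_t)^2,\qquad
w_{t,k}=\frac1t-\frac{\bar p_t(p_k-\bar p_t)}{V_t},
\label{eq:weights}
\end{equation}
and set $w_{1,1}=0$.

\begin{definition}
\label{def:payment}
The upfront payment is $P^i_o=\sum_{t=2}^Tp_t\rho^i_t$, where
\begin{equation*}
\rho^i_t=\sum_{k=1}^t\frac{p^*x_k}{V_t}\,\D^i_k,\qquad
\D^i_t=\frac1{d^i}\sum_{j=1}^mp_{t+j}\,w_{t+j-1,t}.
\end{equation*}
\end{definition}

The following is Theorem 1 of \cite{mk}, with the consumer's gain made explicit.

\begin{theorem}
\label{thm:main}
Fix any $\delta p\ne0$ and run Algorithm \ref{alg:oldrm} with the payments of Definition \ref{def:payment}. Then, for $T>1$ and every consumer $i$,
\begin{align*}
R_T&=\Oh\big((\log T)^2\big),\\
G^i_T&=\frac{(p^*)^2}{2d^i}\,T+\Oh\big((\log T)^2\big).
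\end{align*}
In particular, the mechanism is individually rational.
\end{theorem}

\begin{remark}[Conventions]
\label{rem:conventions}
Since $tV_tw_{t,k}=\sum_{s=1}^t(p_s^2-p_sp_k)$, our definitions agree with those of \cite{mk}, subject to three points.

(i) One observation does not determine a line, and the $t=1$ term of the payment in \cite{mk} divides by $V_1=0$. We omit that term and initialize $\hat b^i_2$. Taking $\hat b^i_2$ to be any fixed affine function of $q^i_1$, with slope $w_{1,1}$, would leave the proof unchanged.

(ii) The displayed definitions of regret and individual rationality in \cite{mk} leave out $P^i_o$. The proof there counts it in both, and so do we.

(iii) In \cite{mk}, the sum of squares in the denominator of $\D^i_t$ is printed with upper limit $t+j$. The least-squares formula gives $t+j-1$, which we use. Remark \ref{rem:index} shows that this correction is necessary.
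\end{remark}

\section{Regret Analysis}

The regret is a sum over consumers, so we fix one consumer and drop the superscript $i$. We begin with the estimate on the weights. It involves only the prices.

\begin{lemma}
\label{lem:weights}
For $t\ge2$, we have $\hat b_{t+1}=\sum_{k=1}^tw_{t,k}q_k$. Moreover, uniformly in $1\le k\le t$,
\begin{equation*}
v_{t,k}:=w_{t,k}+\frac{p^*x_k}{V_t}=\Oh(1/t),\qquad \frac1{V_t}=\Oh(1).
\end{equation*}
\end{lemma}

\begin{proof}
The first two terms of $V_t$ give $V_t\ge(p_1-p_2)^2/2>0$. The vector $(p_k-\bar p_t)_{k=1}^t$ is orthogonal to the constants, so the fitted line is
\begin{equation*}
p\mapsto\frac1t\sum_{k=1}^tq_k+\frac{p-\bar p_t}{V_t}\sum_{k=1}^t(p_k-\bar p_t)q_k.
\end{equation*}
Setting $p=0$ gives the formula for $\hat b_{t+1}$. Since $p_k-\bar p_t=x_k-\bar x_t$ and $\bar p_t=p^*+\bar x_t$, Eq. \eqref{eq:weights} becomes
\begin{equation}
v_{t,k}=\frac1t+\bar x_t\,\frac{\bar p_t-x_k}{V_t}.
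\label{eq:key}
\end{equation}
The last fraction is bounded, and $\bar x_t=\Oh(1/t)$ because $\sum_k|x_k|<\infty$.
\end{proof}

Next, we use this estimate to show that the consumer's distortion decays.

\begin{lemma}
\label{lem:response}
The consumer chooses $q_t=b_t-p_t/d+\D_t$, and $\D_t=\Oh(1/t)$.
\end{lemma}

\begin{proof}
The prices and weights are deterministic, and the baselines enter Eq. \eqref{eq:utility} linearly. By Lemma \ref{lem:weights}, the consumer's objective is therefore a sum of functions of one consumption each. The part that involves $q_t$ is
\begin{equation*}
-\frac d2(b_t-q_t)^2-p_tq_t+q_t\sum_{j=1}^mp_{t+j}\,w_{t+j-1,t},
\end{equation*}
and its unique maximizer is $b_t-p_t/d+\D_t$. For $s\ge t\ge2$, Lemma \ref{lem:weights} gives $w_{s,t}=\Oh(1/s+|x_t|)=\Oh(1/t)$. Since $\D_t$ combines $m$ such weights with bounded coefficients, and $\D_1$ is a constant, $\D_t=\Oh(1/t)$.
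\end{proof}

We now use the same estimate to bound the expected overpayment, including the upfront payment.

\begin{lemma}
\label{lem:overpayment}
For $T>1$,
\begin{equation*}
B_T:=P_o+\sum_{t=1}^Tp_t\,\E[\hat b_t-\tilde b]=\Oh\big((\log T)^2\big).
\end{equation*}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:response}, $\E[q_k]=(\tilde b-p_k/d)+\D_k$. Least squares fits a line exactly, so $\sum_kw_{t,k}(\tilde b-p_k/d)=\tilde b$. Hence, for $t\ge2$,
\begin{equation}
\E[\hat b_{t+1}-\tilde b]+\rho_t=\sum_{k=1}^tv_{t,k}\D_k=\Oh\Big(\frac{\log t}{t}\Big),
\label{eq:bias}
\end{equation}
because the $k$th term is $\Oh(1/(tk))$. The summability of $|x_k|$ makes $\rho_t$ bounded and $\sum_t|p_{t+1}-p_t|$ finite, so $P_o=\sum_{t=2}^{T-1}p_{t+1}\rho_t+\Oh(1)$. The first two baselines contribute $\Oh(1)$. Therefore,
\begin{equation}
B_T=\sum_{t=2}^{T-1}p_{t+1}\big(\E[\hat b_{t+1}-\tilde b]+\rho_t\big)+\Oh(1),
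\label{eq:sum}
\end{equation}
which is $\Oh((\log T)^2)$ by Eq. \eqref{eq:bias}.
\end{proof}

Both guarantees follow from this bound.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $r_t=b_t-q_t$ be the curtailment. The definition of $C_t$ and Eq. \eqref{eq:utility} read
\begin{align*}
C_t-cb_t&=p_t(\hat b_t-b_t)-(c-p_t)r_t,\\
U_t-U^*_t&=p_t(\hat b_t-b_t)+p_tr_t-d\,r_t^2/2.
\end{align*}
By Eq. \eqref{eq:price} and Lemma \ref{lem:response}, the pair $(p_t,r_t)$ is deterministic and within $\Oh(1/t)$ of $(p^*,p^*/d)$. Taking expectations, summing over $t$ and adding $P_o$ gives
\begin{align}
R^i_T&=B_T+\Oh(\log T),\label{eq:regret}\\
G^i_T&=B_T+\frac{(p^*)^2}{2d}\,T+\Oh(\log T).\nonumber
\end{align}
Apply Lemma \ref{lem:overpayment}, and sum Eq. \eqref{eq:regret} over the $N$ consumers.
\end{proof}

We end with two remarks that the proof does not use.

\begin{remark}[Tightness]
Eq. \eqref{eq:key} also gives the leading constant. Put $A=1+(e+1)p^*/\delta p$. Summing geometric series,
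\begin{equation*}
t\bar x_t=\frac{\delta p}{e-1}+\Oh(e^{-t}),\qquad V_t=\frac{(\delta p)^2}{e^2-1}+\Oh(1/t).
\end{equation*}
So $tv_{t,k}=A+\Oh(1/k)$ for $k\le t$, and hence $\D_k=mp^*A/(dk)+\Oh(k^{-2})$. The sum in Eq. \eqref{eq:bias} is then $mp^*A^2(\log t)/(dt)+\Oh(1/t)$. By Eqs. \eqref{eq:sum} and \eqref{eq:regret},
\begin{equation*}
R_T=\frac{m(p^*A)^2}{2}\Big(\sum_{i=1}^N\frac1{d^i}\Big)(\log T)^2+\Oh(\log T).
\end{equation*}
For $\delta p>0$ we have $A>1$, so the rate in Theorem \ref{thm:main} cannot be improved for this mechanism.
\end{remark}

\begin{remark}[The Printed Index]
\label{rem:index}
The upper limit $t+j$ mentioned in Remark \ref{rem:conventions} multiplies each weight $w_{s,t}$, $s\ge2$, in $\D_t$ by
\begin{equation*}
\theta_s=\frac{V_s}{V_s+(p_{s+1}-\bar p_s)^2}\in(0,1].
\end{equation*}
Suppose the printed expression is taken as both the consumer's distortion and the input to the payment, as it is in \cite{mk}. It is still $\Oh(1/t)$, so the proofs of Lemma \ref{lem:overpayment} and Theorem \ref{thm:main} apply verbatim.

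An optimizing consumer, however, follows Lemma \ref{lem:response}, and then the printed payment can violate individual rationality. Take $m=1$ and $0<\delta p\le p^*$. The prices decrease, so every $\D_k\ge0$. Also,
\begin{equation*}
\theta_2\le\frac23,\qquad x_2\D_2=\frac{p_1p_3}{d(e-1)},\qquad V_t\le\frac{(\delta p)^2}{e^2-1}.
\end{equation*}
Keeping only the term $k=2$, we see that the printed index lowers each summand $p_t\rho_t$ of $P_o$ by at least
\begin{equation*}
\frac{(e+1)(p^*)^4}{3d(\delta p)^2}>\frac{(p^*)^2}{d}.
\end{equation*}
This exceeds the daily gain $(p^*)^2/(2d)$ in Theorem \ref{thm:main}, so the consumer's limiting daily gain would be negative.
\end{remark}

\section{Conclusion}

We gave a short proof that the mechanism of Muthirayan and Khargonekar has regret $\Oh((\log T)^2)$ and is individually rational. The upfront payment cancels the persistent part of each least-squares weight and leaves a remainder of order $1/t$. Each factor of $\log T$ comes from one use of this estimate, first in the consumer's response and then in the baseline. The resulting overpayment is the leading term of the regret, and it is negligible next to the consumer's gain from curtailing, which grows linearly in $T$.

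\end{document}
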